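# Lower bounds and an example for local regression with nonconvex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far the regularized local least-squares estimate of Franke et al. [3] can be improved by other penalties. We consider global minimizers with nonrandom tuning and a fixed, regular data penalty. The smoothness penalty may be nonconvex and may depend on the sample size $N$ and on the true function $\mu$. If it is a nondecreasing concave function of the squared differences, the mean average squared error is at least $cN^{-4/5}$ at every nonconstant $C^2$ curve. In dimension $d\le3$ we prove the bound $cN^{-4/(d+4)}$, on average over the multiples $t\mu$, $0\le t\le1$. This holds uniformly over all penalties satisfying a quasi-triangle inequality with a given constant, for smooth kernels and bandwidths above explicit thresholds. The bounds for curves cannot be localized. For every even $m\ge4$ we give nonnegative kernels and an edge-preserving penalty that attain the rate $N^{-2m/(2m+1)}$ for $C^m$ curves, away from critical points and the boundary, if the errors have a fourth moment.

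## 1 Introduction

Suppose that a function $\mu$ on $[0,1]^d$, $d\le3$, is observed at $N=n^d$ grid points,

$$f_j=\mu(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j\in\mathcal G=\{1,\dots,n\}^d, \tag{1}$$

with i.i.d. errors of mean 0 and variance $\sigma^2\in(0,\infty)$. The denoising framework of Mrázek et al. [8] estimates the values $\mu_j=\mu(x_j)$ by a minimizer $\mathbf u$ of $Q=D+P$, where

$$D(\mathbf w)=\sum_{i,j}K_{ij}\,\rho(f_j-w_i),\qquad P(\mathbf w)=\frac\lambda2\sum_{i,j}\Lambda_{ij}\,\psi(w_i-w_j). \tag{2}$$

Here $\rho(s)=\Psi_D(s^2)$ and $\psi(s)=\Psi_S(s^2)$ are the data and smoothness penalties, and $\lambda\ge0$. The weights come from kernels $K,L$ and bandwidths $1/n\le h\le1$, $0<g\le1$:

$$K_{ij}=S^{-d}K\Big(\frac{i-j}S\Big),\quad S=nh,\qquad \Lambda_{ij}=R^{-d}L\Big(\frac{i-j}R\Big),\quad R=ng.$$

For $d=1$, $\rho(s)=\psi(s)=s^2$ and $\lambda\to0$, Franke et al. [3] show under further rate conditions that the mean-square error at an interior point has the leading terms

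$$\frac14\{h^2V_K+\lambda g^2V_L\}^2\mu''(x_i)^2+\frac{\sigma^2}{Nh}\int K^2, \tag{3}$$

where $V_K,V_L$ are the second moments of the kernels. Regularization adds to the bias. Where $\mu''\ne0$, the rate remains the familiar $N^{-4/5}$ of nonnegative kernels, however smooth $\mu$ is. This analysis was continued by Kourabi [6] and by Kabajah [5], who treats Huber's data penalty and introduces more general regularizers.

Much of the interest of (2) lies in nonconvex $\psi$, with a scale that is tuned along with $N$. The estimate can then be discontinuous in the data, and no expansion like (3) is available in general. In section 2 we nevertheless bound the mean average squared error

$$\operatorname{mase}(\mu)=\frac1N\sum_i \mathrm E(u_i-\mu_i)^2$$

from below, uniformly over large classes of penalties. Theorem 2.1 treats a single curve and concave $\Psi_S$. Theorem 2.2 treats curves, images and volumes, and it needs neither continuity nor monotonicity of $\psi$. In return, it restricts the bandwidths and averages over the amplitude of $\mu$. In section 3 we show that a nonconvex penalty can reverse the sign of $\lambda$ in (3) wherever a curve has nonzero slope. This gives rates of arbitrarily high order there, although the total error obeys Theorem 2.1.

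Lower bounds are known for other families of denoisers, for example linear smoothers on total variation classes (Sadhanala et al. [9]) and nonlocal means at edges (Maleki et al. [7]). We know of none for smooth signals that is uniform over nonconvex pairwise penalties. We borrow three ideas for the proofs. The change of measure is in the spirit of Chapman and Robbins [1] and of Derumigny and Schmidt-Hieber [2]. The use of concavity of $\Psi_S$ comes from half-quadratic regularization (Geman and Reynolds [4]). The comparison of a nonlocal energy under two opposite deformations of the domain is taken from Savin and Valdinoci [10]; here it has to be carried out on a grid, with the noise moved as well.

## 2 Lower bounds

The argument has two parts. An accurate estimate hardly reacts to small changes in the local mean of the noise, and we show that adding a small bump to it must therefore be expensive in terms of $Q$. We then construct bumps that are cheap.

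We always assume that $Q$ has a global minimizer for all data and that $\mathbf u$ is a measurable choice of one. On $\mathbb R^d$, $|\cdot|$ is the maximum norm. Throughout this section we assume

**(A1)** $K,L$ are nonnegative and even, are positive at 0, and vanish outside $[-1,1]^d$. $K$ and the gradient of $L$ are Lipschitz continuous on $\mathbb R^d$.

**(A2)** $\mu\in C^2([0,1]^d)$ is not constant.

**(A3)** a) $\rho$ has a Lipschitz continuous derivative, and $\rho'(\varepsilon_j)$ is not almost surely 0.

b) $\phi(s)=\mathrm E\rho'(\varepsilon_j+s)$ is odd, and $\inf_{0<s\le T}\phi(s)/s>0$ for every $T>0$.

The kernels in Theorem 2.1 of [3] satisfy (A1). Assumption (A3) holds for $\rho(s)=s^2$ and every error law in (1). For normal errors with density $p$, it holds for every nonconstant $\rho$ that has a Lipschitz derivative and is nondecreasing on $[0,\infty)$, since $\phi(s)=\int_0^\infty\rho'(y)\{p(y-s)-p(y+s)\}dy$. This includes the penalties of Huber and Tukey.

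After relabelling the coordinates, there are a closed cube $B\subset(0,1)^d$ and $\theta\in(0,1]$ with $|\partial_1\mu|\ge\theta$ on $B$. Positive constants $c,C$ may change from line to line. They depend only on $d,K,L,\rho$, the error law, $B$, $\theta$, a bound on the $C^2$-norm of $\mu$, and the constant $\kappa$ in (A5) below. All assertions are for $N\ge N_0$, with $N_0$ depending on the same quantities. In particular, nothing depends on $h,g,\lambda$ or otherwise on $\psi$.

We use the abbreviations

$$H=N^{-1/(d+4)},\qquad \ell=nH,\qquad e_i=u_i-\mu_i,\qquad\Delta_{ij}=\mu_j-\mu_i.$$

Then $\ell^d=H^{-4}$, $NH^4=H^{-d}$ and, as $d\le3$, $H\ell\to\infty$.

**Lemma 1** *a) $c\le\sum_jK_{ij}\le C$ and $\sum_jK_{ij}^2\le CS^{-d}$ for all $i$.*

*b) If $h>H$, then $\sum_{i,j}K_{ij}\Delta_{ij}^2\ge cNH^2$.*

**Proof:** $K$ is bounded, and $K\ge c$ on $|x|\le\alpha$ for some small $\alpha>0$. Since $1\le S\le n$, a) follows by counting grid points. For b), take $x_i$ in the concentric cube of half the size of $B$. For small $\alpha$, the window $|x_j-x_i|\le\alpha h$ lies in $B$. On each line of this window in the first coordinate direction, the $\mu_j$ are monotone with spacings at least $\theta/n$. As $S>\ell\to\infty$, the mean of $\Delta_{ij}^2$ over the line is at least $ch^2$. Summing over the lines and over $i$ gives b). ∎

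We subtract from $Q$ a term not depending on $\mathbf w$ and write the result as

$$G(\mathbf w,\varepsilon)=\sum_iD_i(w_i-\mu_i,\varepsilon)+P(\mathbf w),\qquad D_i(s,\varepsilon)=\sum_jK_{ij}\{\rho(\varepsilon_j+\Delta_{ij}-s)-\rho(\varepsilon_j+\Delta_{ij})\}.$$

By (A3) a),

$$|D_i(s,\varepsilon)+sY_i(\varepsilon)|\le Cs^2,\qquad Y_i(\varepsilon)=\sum_jK_{ij}\rho'(\varepsilon_j+\Delta_{ij}). \tag{4}$$

Let $Z(\varepsilon)=G(\mathbf u,\varepsilon)$ be the minimal value. All our penalties $\psi$ are finite and nonnegative, and we may assume $\operatorname{mase}(\mu)<\infty$. Then $Z$ and $P(\mathbf u)$ are integrable, by (4) and $Z\le P((\mu_i)_i)$.

For $z\in\mathcal G$, put $I_k=\{i\in\mathbb Z^d:|i-z|\le k\ell\}$. We call $I=I_4$ a *cell* with centre $z$ if $i/n\in B$ for all $i\in I$. A cell has at most $CH^{-4}$ points. We fix a family of pairwise disjoint cells, between $cH^{-d}$ and $CH^{-d}$ in number, and set

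$$r_I^2=\sum_{i\in I}\mathrm Ee_i^2.$$

A *perturbation* for the cell $I$ consists of random vectors $\tilde{\mathbf u},\tilde\varepsilon,\mathbf v$ and a random sign $\varsigma$, on an extension of the probability space, such that

**(P)** a) $\tilde\varepsilon$ has the law of $\varepsilon$ and is independent of $(\mathbf v,\varsigma)$;

b) $v_i=0$ outside $I_2$, $\ 0\le\varsigma v_i\le CH^2$, and $\sum_i\varsigma v_i\ge cH^{-2}$;

c) $\sum_{i\in I}\mathrm E(\tilde u_i-\mu_i-v_i)^2\le Cr_I^2$.

Its *cost* is $X_I=\mathrm EG(\tilde{\mathbf u},\tilde\varepsilon)-\mathrm EZ(\varepsilon)\in[0,\infty]$. Note that b) implies $\sum_iv_i^2\le C$.

**Proposition 1** *Let $h\le H$. For every $A\ge1$ there is $C_A$ such that, if $AH^2\le\frac12$, every perturbation satisfies*

$$X_I\ge cA-C-C_A(r_I+r_I^2),$$

*where $c,C$ do not depend on $A$.*

**Proof:** We may assume $X_I<\infty$. Let $\nu$ be the error law, and let $\nu_\pm$ be $\nu$ conditioned on $\{\pm\rho'>0\}$. Both sets have positive probability, because $\rho'(\varepsilon_j)$ has mean $\phi(0)=0$ and is not almost surely 0. So the densities $\zeta_\pm=d\nu_\pm/d\nu$ are bounded.

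Put $q=AH^2$. We obtain $\hat\varepsilon$ from $\tilde\varepsilon$ by replacing each $\tilde\varepsilon_j$, $j\in I_3$, independently with probability $q$ by a new draw from $\nu_\varsigma$. As $S\le\ell$, this affects $D_i$ only for $i\in I$.

a) We first show that the replacement favours $\tilde{\mathbf u}$. Given all variables defined before the replacement, $Y_i(\hat\varepsilon)-Y_i(\tilde\varepsilon)$ has mean $qW_i$, where

$$W_i=\sum_{j\in I_3}K_{ij}\{\phi_\varsigma(\Delta_{ij})-\rho'(\tilde\varepsilon_j+\Delta_{ij})\},\qquad\phi_\pm(s)=\int\rho'(y+s)\,\nu_\pm(dy).$$

We have $\mathrm EW_i^2\le C$. For $i\in I_2$, the sum contains all $j$ with $K_{ij}\ne0$, and $|\Delta_{ij}|\le CH$ for these $j$. Since $\varsigma\phi_\varsigma(0)>0=\phi(0)$, (P) a) and Lemma 1 a) give $\varsigma\,\mathrm E(W_i\mid\mathbf v,\varsigma)\ge c$ for $i\in I_2$. We apply (4) with $s=v_i+(\tilde u_i-\mu_i-v_i)$. By (P) b), c) and the Cauchy-Schwarz inequality,

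$$\mathrm EG(\tilde{\mathbf u},\hat\varepsilon)-\mathrm EG(\tilde{\mathbf u},\tilde\varepsilon)\le-cqH^{-2}+CqH^{-2}r_I+C(1+r_I^2). \tag{5}$$

b) Next we show that the replacement hardly lowers the minimum. Let $\hat e_i$ be the errors of the estimate computed from the noise $\hat\varepsilon$. We use this estimate as a competitor for the noise $\tilde\varepsilon$. As $y\mapsto\rho(y-s)-\rho(y)$ has Lipschitz constant $C|s|$,

$$Z(\tilde\varepsilon)-Z(\hat\varepsilon)\le C\sum_{i\in I,\,j\in I_3}K_{ij}|\hat e_i|\,|\tilde\varepsilon_j-\hat\varepsilon_j|.$$

We condition on $\varsigma$ for the rest of this step. Given $\hat\varepsilon$, coordinate $j$ was replaced with probability $q\zeta_\varsigma(\hat\varepsilon_j)/\{1-q+q\zeta_\varsigma(\hat\varepsilon_j)\}\le Cq$, and in that case $\tilde\varepsilon_j$ has law $\nu$. Hence

$$\mathrm E(|\tilde\varepsilon_j-\hat\varepsilon_j|\mid\hat\varepsilon)\le Cq(1+|\hat\varepsilon_j|).$$

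The density of the law of $\hat\varepsilon$ with respect to that of $\varepsilon$ is $\mathcal L=\prod_{j\in I_3}\{1+q(\zeta_\varsigma(\varepsilon_j)-1)\}$. Its factors are independent and bounded, with second moments at most $1+Cq^2$. So $\mathrm E\mathcal L^2(1+|\varepsilon_j|)^2\le C\exp(CA^2)$, and

$$\mathrm EZ(\tilde\varepsilon)-\mathrm EZ(\hat\varepsilon)\le Cq\sum_{i\in I,\,j\in I_3}K_{ij}\,\mathrm E\{|e_i|\,\mathcal L\,(1+|\varepsilon_j|)\}\le C_Ar_I. \tag{6}$$

The assertion follows from (5), (6), $Z(\hat\varepsilon)\le G(\tilde{\mathbf u},\hat\varepsilon)$ and $\mathrm EZ(\tilde\varepsilon)=\mathrm EZ(\varepsilon)$. ∎

**Corollary 1** *Let $h\le H$. If the cells have perturbations with $\sum_IX_I\le CH^{-d}$, then $\operatorname{mase}(\mu)\ge cH^4$.*

**Proof:** Write $\operatorname{mase}(\mu)=\eta^2H^4$ with $\eta\ge0$, so that $\sum_Ir_I^2\le H^{-d}\eta^2$. Averaging Proposition 1 over the cells gives $cA-C\le C_A(\eta+\eta^2)$. Now fix $A$ with $cA-C\ge1$. ∎

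Our first perturbations change the values of $\mathbf u$. They are cheap under the assumption

**(A4)** $\Psi_S:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, and $\Psi_S(0)=0$.

This covers $\psi(s)=s^2$, $|s|$, $\log(1+s^2/\tau^2)$, $\min(s^2,\tau^2)$ and the Potts penalty $1_{\{s\ne0\}}$, for every scale $\tau>0$.

**Theorem 2.1** *Let $d=1$, and assume (A1)-(A3). There are $c>0$ and $N_0$ such that*

$$\operatorname{mase}(\mu)\ge cN^{-4/5}$$

*for all $N\ge N_0$, all $1/N\le h\le1$, all $g$, all $\lambda\ge0$ and all $\Psi_S$ satisfying (A4). The same holds if the $\Lambda_{ij}$ are arbitrary nonnegative, nonrandom weights.*

**Proof:** Let $a=\operatorname{mase}(\mu)^{1/2}$. We may assume $a\le H^2$.

a) For $0\le\beta<1$, monotonicity of $\Psi_S$ and minimality of $\mathbf u$ give

$$0\le P(\mathbf u)-P(\beta\mathbf u)\le D(\beta\mathbf u)-D(\mathbf u)\le(1-\beta)V+C(1-\beta)^2\sum_iu_i^2,$$

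where $V=\sum_{i,j}K_{ij}\rho'(f_j-u_i)u_i$. Letting $\beta\to1$ shows $V\ge0$. Replacing $u_i$ by $\mu_i$ changes $\rho'(f_j-u_i)u_i$ by at most $C|e_i|(1+|\varepsilon_j|+|e_i|)$. As $\phi$ is odd and $K_{ij}=K_{ji}$,

$$0\le\mathrm EV\le CNa+\sum_{i,j}K_{ij}\phi(\Delta_{ij})\mu_i=CNa-\frac12\sum_{i,j}K_{ij}\phi(\Delta_{ij})\Delta_{ij}.$$

If $h>H$, then (A3) b) and Lemma 1 b) give $a\ge cH^2$, as required. So let $h\le H$. With $\beta=\sqrt{1-H^2}$ we obtain

$$\mathrm E\{P(\mathbf u)-P(\beta\mathbf u)\}\le CNH^4=CH^{-1}. \tag{7}$$

b) For the cell $I$ with centre $z$, let $\varphi_I(y)=H(\theta H-|y-\mu_z|)_+$. These functions have disjoint supports, as $|\mu'|\ge\theta$ on $B$. Therefore

$$\sum_I\varphi_I(y)^2\le H^4,\qquad\sum_I|\varphi_I(y)-\varphi_I(y')|\le H|y-y'|. \tag{8}$$

With an independent fair sign $\varsigma$, put

$$\tilde u_i=u_i+\varsigma\varphi_I(u_i),\qquad v_i=\varsigma\varphi_I(\mu_i)1_I(i),\qquad\tilde\varepsilon=\varepsilon.$$

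Then $v_i=0$ outside $I_1$, and $\varsigma v_i\ge\theta H^2/2$ for $|i-z|\le c\ell$. Also $|\tilde u_i-\mu_i-v_i|\le2|e_i|$ on $I$. So (P) holds.

The first-order change of $D$ has mean 0 over $\varsigma$. The data term therefore contributes at most $C\sum_I\sum_i\mathrm E\varphi_I(u_i)^2\le CH^{-1}$ to $\sum_IX_I$.

For the smoothness term, pairs with $u_i=u_j$ contribute nothing. Consider a pair with $s=u_i-u_j\ne0$, and put $\gamma_I=\{\varphi_I(u_i)-\varphi_I(u_j)\}/s$. By (8), $\sum_I\gamma_I^2\le H^2$. With the right derivative $\Psi_S'\ge0$, concavity gives

$$\sum_I\Big\{\mathrm E_\varsigma\Psi_S\big(s^2(1+\varsigma\gamma_I)^2\big)-\Psi_S(s^2)\Big\}\le\Psi_S'(s^2)s^2H^2\le\Psi_S(s^2)-\Psi_S(\beta^2s^2).$$

Summing over the pairs and using (7), we get $\sum_IX_I\le CH^{-1}$. Corollary 1 applies. ∎

This proof does not extend to $d\ge2$. There are only about $H^{-1}$ disjoint ranges of values, but we need $H^{-d}$ bumps. We therefore move the grid points instead, which also allows much more general penalties:

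**(A5)** $\psi:\mathbb R\to[0,\infty)$ is measurable and even, $\psi(0)=0$, and $\psi(s+t)\le\kappa\{\psi(s)+\psi(t)\}$ for all $s,t$.

(A4) implies (A5) with $\kappa=2$. Further examples are $|s|^p$ for any $p>0$, the staircase $\lceil|s|/\tau\rceil$ and $1-\cos(s/\tau)$, with $\kappa$ independent of $\tau$.

We first show that accuracy along the ray $t\mu$ forces the smoothness term to be small.

**Lemma 2** *Assume (A5). If $\operatorname{mase}(\mu)\le a^2$ and $\int_0^1\operatorname{mase}(t\mu)dt\le a^2$ with $0\le a\le1$, then*

$$\mathrm EP(\mathbf u)+c\sum_{i,j}K_{ij}\Delta_{ij}^2\le CNa.$$

**Proof:** Let $Q_t$ and $\mathbf u^t$ belong to the data $t\mu_j+\varepsilon_j$. Put $e_i^t=u_i^t-t\mu_i$ and $F(t)=\min Q_t-\sum_{i,j}K_{ij}\rho(\varepsilon_j)$. The competitor $\mathbf w=0$ shows $F(0)\le0$.

For each $\mathbf w$, $Q_t(\mathbf w)-CNt^2$ is concave in $t$, and hence so is $F(t)-CNt^2$. Thus $F$ is locally Lipschitz. Since $s\mapsto Q_s(\mathbf u^t)$ touches $s\mapsto\min Q_s$ from above at $t$, we have for almost all $t$

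$$F'(t)=\sum_{i,j}K_{ij}\,\mu_j\,\rho'(\varepsilon_j+t\Delta_{ij}-e_i^t).$$

Let $\Phi(s)=\int_0^s\phi=\mathrm E\{\rho(\varepsilon_j+s)-\rho(\varepsilon_j)\}$. Integrating, and symmetrizing in $i,j$, we get

$$\mathrm EF(1)\le\int_0^1\sum_{i,j}K_{ij}\mu_j\phi(t\Delta_{ij})dt+CNa=\frac12\sum_{i,j}K_{ij}\Phi(\Delta_{ij})+CNa.$$

On the other hand, (4) gives

$$\mathrm EF(1)\ge\mathrm EP(\mathbf u)+\sum_{i,j}K_{ij}\Phi(\Delta_{ij})-CNa.$$

The assertion follows, as $\Phi(\Delta_{ij})\ge c\Delta_{ij}^2$. ∎

**Lemma 3** *Assume (A5) and $R\ge H^{-1}$. Let $c_{jk}=c_{kj}\ge0$ vanish for $|j-k|>3R$, and let $\sum_kc_{jk}\le1$ for all $j$. Then, for all $\mathbf w$,*

$$\lambda\sum_{j,k}c_{jk}\psi(w_j-w_k)\le CP(\mathbf w).$$

**Proof:** Choose $\alpha>0$ with $L\ge c$ on $|x|\le4\alpha$, and let $b=\lfloor\alpha R\rfloor$. Split $\{1,\dots,n\}$ into intervals of between $b$ and $2b$ points, and split $\mathcal G$ into their products. If $i,i'$ lie in equal or touching boxes, then $\Lambda_{ii'}\ge cR^{-d}$.

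For $|j-k|\le3R$, the boxes of $j$ and $k$ are joined by a chain of at most $C$ touching boxes. We pass from $j$ to $k$ through one point of each box, apply (A5) repeatedly, and average over these points. With $\omega_i=\sum_{i'}\Lambda_{ii'}\psi(w_i-w_{i'})$, this gives

$$\psi(w_j-w_k)\le C\Big\{\omega_j+\omega_k+R^{-d}\sum_{|i-j|\le CR}\omega_i\Big\}.$$

Multiply by $c_{jk}$ and sum. ∎

We now restrict the bandwidths by

$$h\ge H^{1+2/d},\quad g\ge H^{4/d},\qquad\text{that is,}\qquad S^{-d}\le H^2,\quad R^{-1}\le H. \tag{9}$$

For curves this means $h\ge N^{-3/5}$ and $g\ge N^{-4/5}$, which is far weaker than the conditions $Nh^4,Ng^4\to\infty$ of [3]. For images it means $h,g\ge N^{-1/3}$, while the usual optimal bandwidth is of order $N^{-1/6}$.

**Proposition 2** *Assume (A5), (9) and $h\le H$. Then the cells have perturbations with*

$$\sum_IX_I\le C\Big\{H^{-d}+\sum_Ir_I^2+H^2\,\mathrm EP(\mathbf u)\Big\}.$$

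**Proof:** a) *Construction.* Let $I$ have centre $z$, and let $\iota$ be the first unit vector of $\mathbb Z^d$. Take a fair sign $\varsigma_0$ and a uniform variable $U$ on $[0,1)$, independent of each other and of $\varepsilon$. Put

$$s_j=\big\lfloor\varsigma_0H(\ell-|j-z|)_++U\big\rfloor,\qquad\delta_j=s_j-s_{j-\iota},\qquad\pi(j)=j+s_j\iota.$$

As $\lfloor x+U\rfloor$ is nondecreasing in $x$ and has mean $x$,

$$\mathrm Es_j=0,\qquad\mathrm E|s_j-s_k|\le H|j-k|,\qquad|s_j-s_k|<H|j-k|+1. \tag{10}$$

In particular $\delta_j\in\{-1,0,1\}$ and $\mathrm E|\delta_j|\le H$. On each line in direction $\iota$, $s_j$ is monotone on each of two pieces. Hence, over any $m$ consecutive points of such a line,

$$\sum|\delta_j|\le Hm+2. \tag{11}$$

Let $T_j$ consist of the $1+\delta_j$ points on the line of $j$ that lie after $\pi(j-\iota)$ and not after $\pi(j)$. These sets partition $\mathcal G$, and $T_j=\{j\}$ for $j\notin I_2$. For $i\in T_j$ we set

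$$\tilde u_i=u_j,\qquad v_i=\mu_j-\mu_i.$$

We put $\tilde\varepsilon_{\pi(j)}=\varepsilon_j$ whenever $T_j\ne\emptyset$, and we give the remaining points new independent errors. Conditionally on $(\varsigma_0,U)$, the $\tilde\varepsilon_i$ are i.i.d. with law $\nu$. So (P) a) holds with $\varsigma=-\varsigma_0\operatorname{sign}\partial_1\mu(x_z)$.

For $i\in T_j$ we have $i-j=s\iota$ with $s\in\{s_{j-\iota},s_j\}$. Therefore $0\le\varsigma v_i\le C(H\ell+1)/n\le CH^2$. If $|i-z|\le\ell/4$, then $|j-z|\le\ell/2$ and $|s|\ge H\ell/4$, because $H\ell\to\infty$. In that case $\varsigma v_i\ge\theta H^2/4$, and (P) b) follows. Finally, $\tilde u_i-\mu_i-v_i=e_j$ and $\#T_j\le2$, which gives (P) c).

We also note that, by (10),

$$|i-i'|\ge(1-H)|j-k|-2\qquad\text{for }i\in T_j,\ i'\in T_k. \tag{12}$$

b) *The data term.* Only the terms $D_i$ with $i\in I$ change. For these $i$, let $y_i(\varepsilon)=\sum_kK_{ik}\rho'(\varepsilon_k)$. The mean of $Y_i-y_i$ is $\sum_kK_{ik}\phi(\Delta_{ik})$. Pairing $k$ with $2i-k$ shows that this is $O(h^2)$, since $\phi$ is odd and Lipschitz and $\Delta_{ik}+\Delta_{i,2i-k}=O(h^2)$. The variance is $O(h^2S^{-d})$. By (9), $\sum_{i\in I}\mathrm E(Y_i-y_i)^2\le C$.

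By (4) and $\mathrm E\,v_iy_i(\tilde\varepsilon)=0$, the data term therefore contributes to $X_I$ at most

$$C(1+r_I^2)-\sum_{j\in I}\mathrm E\Big[e_j\Big\{\sum_{i\in T_j}y_i(\tilde\varepsilon)-y_j(\varepsilon)\Big\}\Big]. \tag{13}$$

Given $\varepsilon$, the expression in braces has mean $\sum_k\gamma_{jk}\rho'(\varepsilon_k)$, with the nonrandom coefficients

$$\gamma_{jk}=\mathrm E\Big[1_{\{T_k\ne\emptyset\}}\sum_{i\in T_j}K_{i,\pi(k)}-K_{jk}\Big].$$

By (12), $\gamma_{jk}=0$ for $|j-k|>3S$. If $\delta_j=\delta_k=0$, the variable in brackets is $O(S^{-d-1}|s_j-s_k|)$. Otherwise it is $O(S^{-d})$, and this case has probability at most $2H$. So $|\gamma_{jk}|\le CHS^{-d}$ by (10), and

$$\sum_k\gamma_{jk}^2\le CH^2S^{-d}\le CH^4.$$

By the Cauchy-Schwarz inequality, the sum in (13) is at most $Cr_I$ in absolute value. Thus (13) is at most $C(1+r_I^2)$.

c) *The smoothness term.* As $\tilde{\mathbf u}$ takes only values that $\mathbf u$ takes,

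$$P(\tilde{\mathbf u})=\frac\lambda2\sum_{j,k}\tilde\Lambda^I_{jk}\psi(u_j-u_k),\qquad\tilde\Lambda^I_{jk}=\sum_{i\in T_j,\,i'\in T_k}\Lambda_{ii'}.$$

The new weights are independent of $\mathbf u$. By (12), they equal $\Lambda_{jk}$ unless $|j-k|\le3R$ and at least one of $j,k$ lies in $I$. For such a pair, $|s_j-s_k|\le4HR$ by (9) and (10). In each of the $(1+\delta_j)(1+\delta_k)$ summands, $i-i'$ differs from $\pi(j)-\pi(k)$ by at most $|\delta_j|+|\delta_k|$. A Taylor expansion of $L$ at $x=(j-k)/R$, together with $R^{-1}\le H$, gives

$$R^d(\tilde\Lambda^I_{jk}-\Lambda_{jk})=(\delta_j+\delta_k)L(x)+\frac{s_j-s_k}R\,\partial_1L(x)+O\big(H^2+H|\delta_j|+H|\delta_k|+|\delta_j\delta_k|\big).$$

The first two terms have mean 0, so

$$|\mathrm E\tilde\Lambda^I_{jk}-\Lambda_{jk}|\le CR^{-d}\big(H^2+\mathrm E|\delta_j\delta_k|\big).$$

By (11) and $HR\ge1$, we always have $\sum_{|k-j|\le3R}|\delta_k|\le CHR^d$. Hence $\sum_{|k-j|\le3R}\mathrm E|\delta_j\delta_k|\le CH^2R^d$.

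A pair is affected by at most two cells, and $\delta_j$ can be nonzero only for the cell containing $j$. The symmetric array $\sum_I|\mathrm E\tilde\Lambda^I_{jk}-\Lambda_{jk}|$ therefore has row sums at most $CH^2$. By Lemma 3, the smoothness term contributes at most $CH^2\,\mathrm EP(\mathbf u)$ to $\sum_IX_I$. ∎

We can now prove the second lower bound.

**Theorem 2.2** *Let $d\le3$, assume (A1)-(A3), and fix $\kappa\ge1$. There are $c>0$ and $N_0$ such that*

$$\int_0^1\operatorname{mase}(t\mu)\,dt\ge cN^{-4/(d+4)}$$

*for all $N\ge N_0$, all $h,g\le1$ satisfying (9), all $\lambda\ge0$ and all $\psi$ satisfying (A5). Here $h,g,\lambda,\psi$ may depend on $N$ and $\mu$, but not on $t$.*

**Proof:** Write the integral as $a^2/2$ with $a\ge0$. We may assume $a\le H^2$. There is $t_0\in[\frac12,1]$ with $\operatorname{mase}(t_0\mu)\le a^2$, and also $\int_0^1\operatorname{mase}(tt_0\mu)dt\le a^2$. Our constants can be chosen uniformly in $t_0\in[\frac12,1]$, so we apply the preceding results to $t_0\mu$.

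If $h>H$, Lemma 2 and Lemma 1 b) give $a\ge cH^2$. If $h\le H$, Lemma 2 gives $H^2\,\mathrm EP(\mathbf u)\le CH^{-d}$, and $\sum_Ir_I^2\le Na^2\le H^{-d}$. Proposition 2 and Corollary 1 then give $a^2\ge cH^4$. ∎

Both exponents are exact. If $\mu$ is constant near the boundary, the Nadaraya-Watson estimate, that is $\rho(s)=s^2$ and $\lambda=0$, has bias $O(H^2)$ and variance $O(H^4)$ for $h=H$, uniformly over the grid and over $t\in[0,1]$.

The theorems do not cover data-driven tuning, local minimizers or the data penalty $\rho(s)=|s|$. We make no claim that the thresholds in (9) are the smallest possible.

## 3 An example with higher-order local rates

Although its perturbations are local, the proof of Theorem 2.1 uses the error on the whole interval, through (7). We show that this cannot be avoided. Let $d=1$, $\rho(s)=s^2$ and

$$\psi(s)=\tau^2-(\tau-|s|)_+^2. \tag{14}$$

This is the minimax concave penalty of Zhang [13], and it satisfies (A4). As in Selesnick et al. [11], we take $\lambda$ small enough for $Q$ to remain convex.

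For $|s|\le\tau$ we have $\psi(s)=2\tau|s|-s^2$. Where the estimate is strictly monotone, the first term exerts no net force, because the left and right neighbours cancel. The second term is the quadratic penalty of [3] with the opposite sign. We choose the kernels so that it removes the bias of the data term.

**Lemma 4** *For every even $m\ge4$ there are even probability densities $K,L\in C^\infty(\mathbb R)$, with support $[-1,1]$ and decreasing on $[0,1]$, such that*

$$\int x^kK(x)dx=\frac15\int x^kL(x)dx,\qquad k=1,\dots,m-1.$$

**Proof:** Let $M$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$, and let $M_b(x)=M(x/b)/b$. With $r=m/2$ and $0<b<1$, put

$$L=\frac1r\sum_{j=1}^rM_{j/r},\qquad K=\frac15L+\frac45M_b+\sum_{j=1}^r\gamma_jM_{j/r}.$$

Here the $\gamma_j$ solve the Vandermonde system

$$\sum_j\gamma_j=0,\qquad\sum_j\gamma_j(j/r)^{2k}=-\frac45b^{2k},\quad k=1,\dots,r-1.$$

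Then $\int K=1$ and the moment conditions hold. As $b\to0$, all $\gamma_j\to0$. So for small $b$, $K$ is a mixture of dilations of $M$ with positive weights. ∎

From now on we use these kernels, and

$$\lambda=\frac15,\qquad h=g=N^{-1/(2m+1)},\qquad\tau=\sqrt h. \tag{15}$$

We assume $\mu\in C^m[0,1]$ and $\mathrm E\varepsilon_j^4<\infty$, and constants may depend on $m$ and $\mu$. We extend $\mu$ to a compactly supported function in $C^m(\mathbb R)$, and the errors to an i.i.d. sequence on $\mathbb Z$.

Let $\mathbf K,\Lambda$ be the convolutions on $\mathbb Z$ with entries $K_{ij},\Lambda_{ij}$. Their row sums $p_K,p_L$ tend to 1. By a Neumann series, $\mathcal A=(p_K-\lambda p_L)\mathrm{Id}+\lambda\Lambda$ has an inverse, which is a convolution whose coefficients have absolute sum at most $(p_K-2\lambda p_L)^{-1}\le2$. The auxiliary sequence $\mathbf w=\mathcal A^{-1}\mathbf Kf$ satisfies

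$$\sum_jK_{ij}(w_i-f_j)-\lambda\sum_j\Lambda_{ij}(w_i-w_j)=0. \tag{16}$$

These are the normal equations of [3] with $-\lambda$ in place of $\lambda$.

**Proposition 3** *i) Uniformly in $i$, $\ \mathrm E(w_i-\mu_i)^2=O\big(h^{2m}+\frac1{Nh}\big)$.*

*ii) For every $\theta>0$, the event*

$$\Omega=\Big\{\max_{1\le i\le N}|N(w_{i+1}-w_i)-\mu'(x_i)|\le\theta\Big\}$$

*has probability $1-O(N^{-2}h^{-7})$.*

**Proof:** We have $\mathrm E\mathbf w-\mu=\mathcal A^{-1}(\mathbf K-\mathcal A)\mu$, where

$$\big((\mathbf K-\mathcal A)\mu\big)_i=\sum_j(K_{ij}-\lambda\Lambda_{ij})(\mu_j-\mu_i).$$

We expand $\mu$ at $x_i$. The term of order $k=1,\dots,m-1$ is $O(h^k)$ times a Riemann sum with mesh $1/S$ for $\int x^k(K-\lambda L)=0$. It is therefore $O(h^k/S)$, and the bias is $O(N^{-1}+h^m)=O(h^m)$. The same identity, applied to the uniformly Lipschitz functions $N\{\mu(\cdot+1/N)-\mu\}$, gives $N\,\mathrm E(w_{i+1}-w_i)=\mu'(x_i)+O(h)$.

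Let $\xi=\mathbf w-\mathrm E\mathbf w=\mathcal A^{-1}\mathbf K\varepsilon$, and let $\nabla$ be the forward difference. The $L^4$-norm of $\sum_ja_j\varepsilon_j$ is at most $C(\sum_ja_j^2)^{1/2}$. By Minkowski's inequality and the smoothness of $K$,

$$\|\nabla^k\xi_i\|_4\le CS^{-k-1/2},\qquad k=0,1,2.$$

The case $k=0$ completes i). On a block of at most $S$ consecutive points starting at $i_0$, we have $\max_i|\nabla\xi_i|\le|\nabla\xi_{i_0}|+\sum_i|\nabla^2\xi_i|$. So the maximum of $N|\nabla\xi_i|$ over the block has $L^4$-norm $O((Nh^3)^{-1/2})$. Markov's inequality on $O(1/h)$ blocks gives ii). ∎

It remains to show that the nonlinear behaviour at critical points and at the boundary does not spread.

**Theorem 3.1** *Let $d=1$, let $m\ge4$ be even, and let $\mathrm E\varepsilon_j^4<\infty$. Take $\rho(s)=s^2$, the kernels of Lemma 4, the penalty (14) and the parameters (15). Then:*

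*i) For large $N$, $Q$ is strictly convex and has a unique minimizer $\mathbf u$.*

*ii) For every $\mu\in C^m[0,1]$ and every compact $J\subset(0,1)$ on which $\mu'$ has no zero,*

$$\max_{x_i\in J}\mathrm E(u_i-\mu_i)^2=O\big(N^{-2m/(2m+1)}\big).$$

**Proof:** a) The function $\psi(s)+s^2$ is convex. For every vector $\mathbf y$,

$$\frac\lambda2\sum_{i,j}\Lambda_{ij}(y_i-y_j)^2\le2\lambda p_L\sum_iy_i^2,$$

and $2\lambda p_L\to\frac25$. The coefficient of $y_i^2$ in $D(\mathbf y)$ is $\sum_{j=1}^NK_{ij}\ge\frac12-o(1)$. So $Q$ is strongly convex, and i) follows.

b) Let $\chi(s)=\max\{-\tau,\min(s,\tau)\}$. The minimizer satisfies

$$\sum_jK_{ij}(u_i-f_j)+\lambda\sum_j\Lambda_{ij}\{\tau z_{ij}-\chi(u_i-u_j)\}=0, \tag{17}$$

with $z_{ij}\in[-1,1]$, $z_{ii}=0$, and $z_{ij}=\operatorname{sign}(u_i-u_j)$ if $u_i\ne u_j$. The expression in braces is at most $\tau$ in absolute value. Hence, for $h<x_i<1-h$,

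$$|u_i-(\mathbf Kf)_i/p_K|\le\tau/4. \tag{18}$$

By compactness and a change of sign, we may assume that $J$ lies in the interior of a closed interval $J'\subset(0,1)$ on which $\mu'>2\theta>0$. On the event $\Omega$ of Proposition 3, we have $\theta\le N(w_{i+1}-w_i)\le C$ on a fixed neighbourhood of $J'$. Then (16) gives $w_i-(\mathbf Kf)_i/p_K=O(h)$ on $J'$. As $h=o(\tau)$, the differences $y_i=u_i-w_i$ satisfy, on $\Omega$,

$$|y_i|\le\tau/3\qquad\text{for }x_i\in J'. \tag{19}$$

c) We improve (19) by a comparison argument on $\Omega$. For $x_i\in J'$, let

$$\omega_i=\tau\exp\{-\theta\operatorname{dist}(x_i,\partial J')/(2\tau)\}.$$

Then $|\omega_i-\omega_j|\le\frac\theta2|x_i-x_j|$, so both $w_i+\omega_i$ and $w_i-\omega_i$ are strictly increasing on $J'$. Moreover, $\omega_j\le2\omega_i$ if $|x_i-x_j|\le h$.

Suppose that $|y_i|-\omega_i$ has a positive maximum over $J'$, attained at $i$. Within distance $h$ of $\partial J'$ we have $\omega_j>\tau/3$. By (19), the whole window $|x_j-x_i|\le h$ therefore lies in $J'$. In this window,

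$$|y_j|\le|y_i|+\omega_j-\omega_i\le2|y_i|,\qquad|u_i-u_j|\le Ch+\tfrac23\tau\le\tau.$$

Subtracting (16) from (17), we get

$$p_Ky_i+\lambda\tau\sum_j\Lambda_{ij}z_{ij}=\lambda\sum_j\Lambda_{ij}(y_i-y_j). \tag{20}$$

If $y_i>0$, then $u_i-u_j\ge(w_i+\omega_i)-(w_j+\omega_j)>0$ for all $j<i$ in the window. So $z_{ij}=1$ for these $j$, and $\sum_j\Lambda_{ij}z_{ij}\ge0$ by the symmetry of $L$. If $y_i<0$, then $u_j-u_i\ge(w_j-\omega_j)-(w_i-\omega_i)>0$ for $j>i$, and the sum is at most 0. In both cases (20) gives $p_K|y_i|\le3\lambda p_L|y_i|$. This is impossible for large $N$, since $3\lambda=\frac35$.

Hence, on $\Omega$, $|u_i-w_i|\le\omega_i\le\exp(-c/\tau)$ for $x_i\in J$.

d) Outside $\Omega$ we use (18), which gives $|u_i-\mu_i|\le C\tau+C|(\mathbf K\varepsilon)_i|$. Together with c) and Proposition 3, we obtain uniformly in $x_i\in J$

$$\mathrm E(u_i-\mu_i)^2\le C\Big\{h^{2m}+\frac1{Nh}+\exp(-c/\tau)+\frac{\tau^2}{N^2h^7}\Big\}.$$

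The last term is at most $1/(Nh)$, as $\tau^2=h$ and $Nh^5\ge1$. This proves ii). ∎

The rate in Theorem 3.1 is the optimal pointwise rate for $m$ derivatives (Stone [12]), and the tuning (15) depends on neither $\mu$ nor $J$. Theorem 2.1 applies to the same estimate. For nonconstant $\mu\in C^m[0,1]$, its mean average squared error is therefore at least $cN^{-4/5}$, and asymptotically all of it comes from an arbitrarily small fixed neighbourhood of the critical points and the boundary.
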